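\documentclass[1p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}

\begin{document}


\title{Optimal Prevalence Estimates from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prevalence of a condition can be estimated without bias by counting the diagnostic measurements that fall in a chosen set. Patrone and Kearsley showed that, among sets of a given probability, a threshold set of the likelihood ratio gives the least variance. They also showed that the resulting one-dimensional objective has a reflection symmetry, is continuous, diverges at both endpoints, and attains its minimum. Here we give a short, self-contained proof of all of these statements. We write the denominator of the estimator as a covariance and bound the integrand pointwise. The case of equality identifies the optimal sets. The bound itself is a formula for the optimal denominator, from which continuity, positivity, and sharp endpoint estimates can be read off.
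\end{abstract}

\maketitle

\section{Introduction}

Prevalence, the share of a population that has a given condition, must usually be inferred from measurements that leave each individual's status in doubt. One can nevertheless estimate it without bias by counting the measurements in a fixed set and correcting the count \cite{Rogan,PK21}. The analyst is free to choose this set, and the choice determines the variance.

Specifically, let $P(r)$ and $N(r)$ be the probability densities of a measurement $r\in\Omega\subset\mathbb R^n$ for the positive and negative populations. At prevalence $q$, where $0<q<1$ throughout, a random measurement has density
\begin{align}
Q(r)=qP(r)+(1-q)N(r).
\end{align}
Write $P_D$, $N_D$, and $Q_D$ for the integrals of these densities over a measurable set $D$, and call $Q_D$ the {\it mass} of $D$. If a fraction $\tilde Q_D$ of $M$ independent measurements lies in $D$, then $(\tilde Q_D-N_D)/(P_D-N_D)$ has mean $q$ and variance $\sigma^2(D)/M$, where
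\begin{align}
\sigma^2(D)=\frac{Q_D(1-Q_D)}{(P_D-N_D)^2}. \label{eq:var}
\end{align}
We set $\sigma^2(D)=\infty$ when $P_D=N_D$, which includes all sets of mass $0$ or $1$.

Patrone and Kearsley minimized Eq.\ \eqref{eq:var} over all sets \cite{PK22}. Their result, given as Lemmas 1--3 of that work, has three parts. At each fixed mass, one of two ``bathtub'' sets $D_\pm$ is optimal. The corresponding variances $\sigma_\pm^2$ are reflections of one another. Finally, if the populations are distinguishable, these variances are continuous in the mass, diverge as it tends to $0$ or $1$, and attain a minimum.

Our goal is a simpler proof of the full result. We keep the reduction to fixed mass and the use of complements from Ref.\ \cite{PK22}. Its separate arguments for optimality, continuity, positivity of the denominator, and divergence are replaced by one inequality, Eq.\ \eqref{eq:key}. The duality behind this inequality is known in the theory of risk measures \cite{RU,OR}. Our contribution is to observe that it settles all four questions at once. We derive it directly and assume neither the bathtub principle nor the Neyman--Pearson lemma.

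\section{Covariance Principle}

The difference $P_D-N_D$ and the mass $Q_D$ are easiest to compare when both are integrals against $Q$. We therefore discard the points where $Q=0$, at which $P=N=0$ as well, and use the score of the mixture,
\begin{align}
h=\frac{P-N}{Q}, \qquad \int_\Omega h\,Q\,dr=0, \qquad -\frac{1}{1-q}\le h\le\frac1q. \label{eq:score}
\end{align}
The bounds hold because $1+(1-q)h=P/Q$ and $1-qh=N/Q$. Means and null sets always refer to $Q$. Call $D_+$ an {\it upper set} and $D_-$ a {\it lower set} at level $\lambda$ if
\begin{align}
\{h>\lambda\}\subset D_+\subset\{h\ge\lambda\}, \qquad
\{h<\lambda\}\subset D_-\subset\{h\le\lambda\}. \label{eq:sets}
\end{align}
These are the sets $D_\pm$ of Ref.\ \cite{PK22}. Indeed, the function thresholded there is $q(P-N)/N=qh/(1-qh)$, which increases strictly with $h$. The level $\lambda$ thus corresponds to $\Delta_\pm=q\lambda/(1-q\lambda)$, with $\lambda=1/q$ giving $\Delta_\pm=\infty$. We write $t$ for the mass denoted there by $\hat Q$.

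Let $\mathbb I_D$ be the indicator of a set of mass $t$. Then $P_D-N_D$ is the covariance of $\mathbb I_D$ and $h$, so it does not change when $h$ is shifted by a constant. Moreover, the centered indicator $\mathbb I_D-t$ takes only the values $1-t$ and $-t$. This suggests the definitions
\begin{align}
\rho_t(x)=\max\{(1-t)x,\,-tx\}, \qquad
L(t,\lambda)=\int_\Omega\rho_t(h-\lambda)\,Q\,dr.
\end{align}
The function $\rho_t$ is the check loss of quantile regression \cite{KB}.

\begin{lemma}\label{lem:dual}
For every $0<t<1$ there is an upper set of mass $t$. Up to null sets, these upper sets are exactly the maximizers of $P_D-N_D$ subject to $Q_D=t$. The maximum equals
\begin{align}
G(t)=\min_{\lambda\in\mathbb R}L(t,\lambda). \label{eq:dual}
\end{align}
\end{lemma}

{\bf Proof:} If $Q_D=t$, then $h$ and $\mathbb I_D-t$ both have mean zero. Hence, for every $\lambda$,
\begin{align}
P_D-N_D=\int_\Omega(\mathbb I_D-t)(h-\lambda)\,Q\,dr\;\le\;L(t,\lambda). \label{eq:key}
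\end{align}
Equality holds if and only if, almost everywhere, $\mathbb I_D=1$ where $h>\lambda$ and $\mathbb I_D=0$ where $h<\lambda$. This says that $D$ is an upper set at level $\lambda$, up to a null set. The left side of Eq.\ \eqref{eq:key} does not involve $\lambda$, and the right side does not involve $D$. Any pair giving equality therefore maximizes the left side and minimizes the right, and every other maximizer gives equality with the same $\lambda$.

It remains to exhibit one such pair. Take the quantile $\lambda=\inf\{x:Q_{\{h>x\}}\le t\}$, which is finite and satisfies $Q_{\{h>\lambda\}}\le t\le Q_{\{h\ge\lambda\}}$. As $R$ runs over $[0,\infty]$, the mass of the upper set $\{h>\lambda\}\cup\{h=\lambda,\ |r|<R\}$ runs between these two bounds. It does so continuously because spheres are null, so it takes the value $t$. \qed

\medskip

{\bf Remark:} Only the last sentence uses Lebesgue measure. For densities with respect to another Borel measure, it is enough that single points be null, as assumed in Ref.\ \cite{PK22}. Replace $|r|$ by a Borel injection of $\mathbb R^n$ into $[0,1]$, obtained for example by mapping each coordinate into $(0,1)$ and interleaving digits. Each level set then has at most one point and is null.

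\medskip

Lower sets require no new work. Let $\sigma_+^2(t)$ and $\sigma_-^2(t)$ denote the values of Eq.\ \eqref{eq:var} on upper and lower sets of mass $t$.

\begin{lemma}\label{lem:sym}
For every $0<t<1$, lower sets of mass $t$ exist and, up to null sets, are exactly the minimizers of $P_D-N_D$ subject to $Q_D=t$. Thus $(P_D-N_D)^2$ is largest on $D_+$ or on $D_-$. Furthermore,
\begin{align}
\sigma_+^2(t)=\sigma_-^2(1-t)=\frac{t(1-t)}{G(t)^2}, \qquad
\inf_D\sigma^2(D)=\inf_{0<t<1}\sigma_\pm^2(t). \label{eq:sym}
\end{align}
In particular, $\sigma_+^2(t)$ is the least value of Eq.\ \eqref{eq:var} exactly when $\sigma_-^2(1-t)$ is.
\end{lemma}

{\bf Proof:} Taking complements exchanges upper and lower sets, exchanges the masses $t$ and $1-t$, and changes the sign of $P_D-N_D$. With Lemma \ref{lem:dual}, this gives the claim about minimizers and the formula for $\sigma_\pm^2$. At fixed mass, every value of $P_D-N_D$ lies between the values on $D_-$ and $D_+$. Its square is therefore largest on one of these sets, which gives the equality of the infima. \qed

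\section{Existence of an Optimal Estimate}

We now minimize over $t$. There is no need to follow the optimal sets as $t$ varies, since the properties of $G$ that we require are visible in Eq.\ \eqref{eq:dual}.

\begin{lemma}\label{lem:min}
Suppose that $P(r)>N(r)$ on a set of positive $P$-measure. Then $\sigma_\pm^2$ are finite and continuous on $(0,1)$, and
\begin{align}
\sigma_+^2(t)\ge\max\left\{q^2\,\frac{1-t}{t},\ (1-q)^2\,\frac{t}{1-t}\right\}. \label{eq:bound}
\end{align}
Both functions diverge as $t\to0$ and as $t\to1$. Each attains a minimum on $(0,1)$, and this is the minimum of $\sigma^2(D)$ over all sets.
\end{lemma}

{\bf Proof:} We read three facts from Eq.\ \eqref{eq:dual}.

First, $\rho_t(x)=\max\{x,0\}-tx$ is affine in $t$. So $G$ is a minimum of affine functions, hence concave, hence continuous on $(0,1)$.

Second, $\rho_t(x)>0$ for $x\ne0$. The score has mean zero and is positive on a set of positive mass, so it is not almost everywhere constant. Thus $L(t,\lambda)>0$ for every $\lambda$, including the minimizer, and $G(t)>0$.

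Third, when $\lambda$ is either of the bounds in Eq.\ \eqref{eq:score}, $h-\lambda$ has one sign. Since $h$ has mean zero,
\begin{align}
G(t)\le L\Big(t,\frac1q\Big)=\frac tq, \qquad
G(t)\le L\Big(t,-\frac1{1-q}\Big)=\frac{1-t}{1-q}. \label{eq:ends}
\end{align}

By Eq.\ \eqref{eq:sym}, the first two facts give finiteness and continuity, and the third gives Eq.\ \eqref{eq:bound} and divergence. A continuous function on $(0,1)$ that tends to $+\infty$ at both ends has compact sublevel sets and so attains its minimum. By Eq.\ \eqref{eq:sym} again, this is the minimum over all $D$. \qed

\medskip

Lemmas \ref{lem:dual}--\ref{lem:min} contain every conclusion of Lemmas 1--3 of Ref.\ \cite{PK22}, under the same hypotheses. The proof is complete.

\section{Validation and Discussion}

\subsection{Examples with Closed-Form Solutions}

Let $P(r)=2r$ and $N(r)=2(1-r)$ on $(0,1)$, with $q=1/2$. Then $Q=1$ and $h=4r-2$, and integrating over the upper set $(1-t,1)$ gives $G(t)=2t(1-t)$. On the other side of Eq.\ \eqref{eq:dual}, we have $L(t,\lambda)=\lambda t+(2-\lambda)^2/8$ for $|\lambda|\le2$. This is least at $\lambda=2-4t$, where it also equals $2t(1-t)$. Hence $\sigma_\pm^2(t)=1/[4t(1-t)]$, with minimum $1$ at $t=1/2$.

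Next consider a perfect test, for which $P(r)N(r)=0$ everywhere. The score equals $1/q$ on a set of mass $q$ and $-1/(1-q)$ elsewhere, so $G(t)=\min\{t/q,(1-t)/(1-q)\}$. Equation \eqref{eq:bound} is then an equality for every $t$ and cannot be improved in general. The minimum is the binomial variance $q(1-q)$, attained at $t=q$.

\subsection{Comparison with Earlier Arguments}

Reference \cite{PK22} thresholds a ratio that may be unbounded, and so treats finite and infinite levels separately. It proves optimality by comparing the $N$-measures of two set differences. It then attributes continuity to the absence of atoms, excludes a zero denominator by contradiction, and estimates the denominator near an endpoint.\footnote{The arXiv version uses $P_{D_+}\le\hat Q$ in this last step. In fact $P_{D_+}=t+(1-q)G(t)>t$. The correct bound is $P_{D_+}\le t/q$, and the conclusion is unaffected.} In the present proof, the bounded score removes the distinction between levels. The other four steps all follow from Eq.\ \eqref{eq:key}.

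Optimality at fixed mass is a form of the Neyman--Pearson lemma \cite{NP} or the bathtub principle \cite{LL}, and the multiplier $\lambda$ and the quantile construction are standard in that setting. Tasche proves this optimality for superlevel sets of the posterior probability \cite[Prop.~2.2 and Remark~2.3]{Tasche16}, and Tabri has recently derived the Neyman--Pearson lemma from a transport duality \cite{Tabri}. Quoting such a result identifies the sets but leaves Lemma \ref{lem:min} to be proved. Centering the indicator lets one computation serve both purposes. It makes the bounding integrand nonnegative, so that positivity is as immediate as concavity and the endpoint bounds.

The other ingredients also have precedents. Equation \eqref{eq:dual} is the Rockafellar--Uryasev formula for conditional value-at-risk \cite{RU}, in the quantile-deviation form of Ogryczak and Ruszczy\'nski \cite{OR}, applied to $h$. Since $1/\sigma^2(D)$ is the Fisher information about $q$ in the bit $\mathbb I_D$, the problem is also one of optimal quantization, where likelihood-ratio and score thresholds are well established \cite{Tsitsiklis,VTS}. In prevalence estimation, Tasche used Eq.\ \eqref{eq:var} to tune a threshold \cite{Tasche19} and used $h$ to study the Cram\'er--Rao bound \cite{Tasche21}.

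\subsection{Limitations and Open Directions}

As in Ref.\ \cite{PK22}, the minimum is taken over estimators that count samples in one set. Other unbiased estimators can do better. In the first example above, $3\bar r-1$ is unbiased, where $\bar r$ is the sample mean. At $q=1/2$ its variance is $3/(4M)$, compared with $1/M$ for the best count.

We have also treated $P$ and $N$ as known, and the optimal set depends on the unknown $q$. The family of upper sets does not, because $h$ is an increasing function of $P/N$ for every $q$. An adaptive procedure therefore needs only to select a member of a fixed family. We have not analyzed the error caused by making that selection from data or by estimating the densities.

\end{document}
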